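# Sorted Factorisable Tail Event Curves: Fast Oracle Inequalities without Density Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the conditional distributions of $m$ responses at $n$ design points, when their quantiles are approximately driven by a few linear factors of $p$ covariates. The proposed method, sorted FASTEC, runs in polynomial time. It solves nuclear norm regularized quantile regressions in which different responses are fitted at different levels.

Assuming only that the observations are independent given the design, we prove an oracle inequality with leading constant one in Cramér distance on a bounded range. The squared remainder is of order $R\ell(p+m)\log^3(nm)/(nm)$. Here $R$ is the number of factors shared by all levels of the approximating model, and $\ell\le R$ measures its heteroskedasticity. No condition on densities, factor strength or incoherence is needed. For correctly specified models the bound extends to tail windows and to power tails with a known index below one. On grouped designs, which include latent factor models, the remainder is minimax up to logarithms when $\ell$ is bounded.

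Both the sorting and the shared factor space matter. In an $n\times n$ model with two factors, fitting level by level with a penalty of at least the usual order has integrated excess check risk at least of order $n^{-2/3}$, against $n^{-1}\log^3n$ after sorting. If $r\ge2$ latent factors may change freely with the level, the minimax squared risk for bounded $n\times n$ data is $(r/n)^{2/3}$ up to a logarithm.

**Keywords:** Multivariate quantile regression, quantile factor model, nuclear norm, oracle inequality, continuous ranked probability score.

**JEL:** C13, C21, C38, C55.

## 1. Introduction

A model for the tails of many variables is rarely consulted at a single quantile level. Two examples:

- Financial risk: expected shortfall averages value-at-risk over a range of levels. Losses on credit positions have atoms and gaps, and these occur at different levels for different positions.
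- Weather: probabilistic forecasts are scored over all levels at once. Precipitation has an atom at zero, whose mass varies from station to station.

Chao, Härdle and Yuan (2015) proposed to share information among $m$ responses through a low-rank matrix of quantile regression coefficients. Their method, factorisable sparse tail event curves (FASTEC), minimizes the check loss plus a nuclear norm, separately at each level. Its theory requires smooth conditional densities that are bounded below at the quantile. Yet the example that motivates their paper has an atom of mass $1/2$ in every response.

For conditional means there is no such gap. Reduced-rank regression is computable, and it satisfies an oracle inequality at the parametric rate for every design and every signal (Bunea, She and Wegkamp; 2011). We ask whether the same is possible for conditional distributions.

The following example shows the obstacle. Take $m=n$, split the responses into $K$ groups, and let $g(j)$ be the group of response $j$. For an unknown $\mathbf u\in\{0,1\}^n$, let $Y_{ij}\in\{0,1\}$ be independent with

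$$
\mathrm P(Y_{ij}=0)=\frac12+\frac{g(j)-u_i}{4K}. \tag{1.1}
$$

Every column of every quantile matrix equals $\mathbf 0$, $\mathbf u$ or $\mathbf 1$, so there are only two factors. At a given level, however, $\mathbf u$ appears in at most one group, and the nuclear norm penalty treats it as a weak factor. If each response were evaluated at its own critical level, all $n$ responses would carry $\mathbf u$.

This suggests a remedy. When the factor space is shared by all levels, a quantile matrix keeps its low rank if each column is taken at a different level. We are therefore free to decide which levels are fitted together. We sort the levels of each response by the steepness of its quantile function, and fit together those in the same position. A bounded monotone function cannot be steep at many levels, and this fact replaces the density condition. The unknown order is learned by iteration.

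Our contributions are as follows. All risks are averaged over the design points, and the observations are independent given the design.

1. A polynomial-time estimator is constructed which needs neither $R$ nor $\ell$ (Algorithm 1).
2. It satisfies an oracle inequality on a bounded range for arbitrary conditional distributions, with squared remainder of order $R\ell(p+m)\log^3(nm)/(nm)$ (Theorem 4.1, Corollary 4.1).
3. Under correct specification, versions are derived for tail windows and for unbounded responses with a known power envelope of index below one (Corollaries 4.1 and 4.2).
4. On grouped designs the remainder is optimal up to logarithms for bounded $\ell$. In latent factor models, letting the factor space change freely with the level lowers the minimax exponent from $1$ to $2/3$ (Theorem 5.1).
5. In example (1.1), level-by-level fitting with a penalty of at least the usual order is polynomially slower in excess check risk (Theorem 5.2).

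### 1.1. Related work

The journal version of FASTEC (Chao, Härdle and Yuan; 2021) accounts for optimization error and keeps the density conditions. Quantile models with latent factors are studied by Ando and Bai (2020), Chen, Dolado and Gonzalo (2021) and Belloni et al. (2023), and under dependence by Liu (2026). These papers fit one level at a time and assume a density bounded below. The fast rates of Alquier, Cottet and Lecué (2019) for Lipschitz losses rest on a Bernstein condition, which plays the same role.

The closest work is Chen and Feng (2026). Their universal factor model also has one factor space for all levels, and they too pool information across levels. Their estimator minimizes a nonconvex criterion. Their theory assumes bounded factors that are strong on average over the levels, loadings that are Lipschitz in the level, and panel dimensions of the same order. They obtain rates and limit laws for the factors themselves. We estimate the distributions, which requires none of these conditions. To our knowledge, no polynomial-time estimator was known to do so at a nearly parametric rate without regularity conditions.

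Oracle inequalities for low-rank means are due to Bunea, She and Wegkamp (2011) and Koltchinskii, Lounici and Tsybakov (2011); see also Negahban and Wainwright (2011). The identity between integrated check loss and the continuous ranked probability score is classical (Gneiting and Ranjan; 2011). Losses of this kind are used in nonparametric distributional regression by Schmidt-Hieber and Zamolodtchikov (2024) and Kunkel, Trabs and Gneiting (2026). We borrow rearrangement from Chernozhukov, Fernández-Val and Galichon (2010). Lemma 3.2 is a discrete form of the maximal inequality of Hardy and Littlewood (1930), and Lemma 4.2 uses standard empirical process tools. The sorting of levels and its iteration are the new ingredients.

### 1.2. Organization of the paper

Section 2 defines the model and the loss. Section 3 describes the algorithm. Section 4 contains the oracle inequalities and Section 5 the lower bounds. The lemmas are proved in the supplement at the end.

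### 1.3. Notations

The design $\mathbf X\in\mathbb R^{n\times p}$ is fixed, has rank $p$ and has column space $\mathcal S$. The choice $\mathbf X=\mathbf I_n$ gives latent factors. We put $N=nm$ and assume $N\ge4$.

For a matrix, $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$ are the spectral, nuclear, Frobenius and entrywise $\ell_1$ norms. Inequalities between matrices are entrywise. The check function is $\rho_\tau(u)=\tau u+(-u)_+$. The letters $c,C$ denote positive absolute constants.

The variable $Y_{ij}$ has distribution function $F_{ij}$ and quantiles $Q_{ij}(\tau)=\inf\{y:F_{ij}(y)\ge\tau\}$ for $0<\tau<1$. We set $Q_{ij}(1)=+\infty$ and $\mathbf Q(\tau)=(Q_{ij}(\tau))$.

## 2. Factorisable conditional distributions

Fix a range of interest $I$, scaled to be a closed interval of length one that contains $0$. The data need not lie in $I$. Write $\|\cdot\|_I$ for the norm of $L^2(I)$. For two arrays of functions, the Cramér distance $\mathrm d$ is given by

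$$
\mathrm d^2(F,F')=N^{-1}\sum_{i,j}\|F_{ij}-F'_{ij}\|_I^2 .
$$

Fix also a window of levels $(\alpha_0,\alpha]\subset(0,1]$. The target is

$$
H_{ij}=(F_{ij}\wedge\alpha-\alpha_0)_+ ,
$$

which equals $F_{ij}$ for the full window $(0,1]$. The window is discretized by

$$
M=\lceil\sqrt N\rceil,\qquad h=(\alpha-\alpha_0)/M,\qquad t_k=(k-\tfrac12)h,\qquad \tau_k=\alpha_0+t_k\quad(k=1,\dots,M).
$$

A *stack* $\mathbf L=(\mathbf L_1,\dots,\mathbf L_M)$ is a sequence of $n\times m$ matrices with entries $L_{ijk}\in I$. We write $L_{ij}=(L_{ijk})_k$. Each $a\in I^M$ defines by rearrangement the function

$$
\mathbb F[a](y)=h\,\#\{k:a_k\le y\}.
$$

Let $\bar Q_{ijk}$ be the point of $I$ nearest to $Q_{ij}(\tau_k)$, and put

$$
e_{ijk}(q)=\int_{\bar Q_{ijk}}^{q}\{F_{ij}(y)\wedge\alpha-\tau_k\}\,dy,\qquad 
\mathcal E(\mathbf L)=\frac hN\sum_{i,j,k}e_{ijk}(L_{ijk}).
$$

Then $e_{ijk}\ge0$ on $I$. For $\alpha=1$ it is the excess check risk over the best value in $I$, so $\mathcal E$ is the integrated excess check risk.

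**Definition 2.1.** Let $R,\ell\ge1$. A stack $\mathbf G$ is *$(R,\ell)$-factorisable* if

(a) $\mathbf G_1\le\dots\le\mathbf G_M$;

(b) the columns of all $\mathbf G_k$ lie in one subspace of $\mathcal S$ of dimension at most $R$;

(c) $\sum_{k<M}\max_i(G_{ij,k+1}-G_{ijk})\le\ell$ for every $j$.

The class $\mathcal F(R,\ell)$ consists of the arrays of distributions on $I$ whose quantile matrices satisfy (b) and (c) along every finite increasing sequence of levels.

Condition (b) says that $\mathbf G_k=\mathbf X\boldsymbol\Phi\boldsymbol\Psi_k$ with $\boldsymbol\Phi\in\mathbb R^{p\times R}$. Loadings may jump or vanish, so a factor may act in one tail only. The asymmetric models (1.1) and (5.2) of Chao, Härdle and Yuan (2015) have this structure. Condition (c) is not an additional restriction.

**LEMMA 2.1.** Conditions (a) and (b) imply (c) with $\ell=R$. Suppose moreover that $\mathbf G_k=\mathbf X\boldsymbol\Gamma_k$, and that the rows of $\mathbf X$ lie in a centrally symmetric set on which every $\mathbf x^\top\boldsymbol\Gamma_{k,*j}$ takes values in $I$ and is nondecreasing in $k$. Then (c) holds with $\ell=2$.

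Thus $\ell=2$ for a linear quantile model that is valid on a cube or a ball of covariate values.

Our building block is FASTEC with one level for each response. Let $\mathcal K$ be the set of $n\times m$ matrices with columns in $\mathcal S$ and entries in $I$. For $\mathbf k=(k_1,\dots,k_m)\in\{1,\dots,M\}^m$, define

$$
\widehat{\mathbf A}(\mathbf k)\in\arg\min_{\mathbf A\in\mathcal K}\Big\{\sum_{i,j}\rho_{\tau_{k_j}}(Y_{ij}-A_{ij})+\lambda\|\mathbf A\|_*\Big\},\qquad
\lambda=16\sqrt{\alpha(p+m)\log(p+m)}. \tag{2.1}
$$

The *level-by-level fit* is the stack $\mathbf L^{\rm lev}_k=\widehat{\mathbf A}(k,\dots,k)$. It is the original FASTEC for an orthonormalized design, with the fitted values restricted to $I$.

## 3. Computation

Let $\mathcal B(\ell)$ be the set of $\mathbf b\in I^{n\times M}$ with nondecreasing rows $b_i$ and $\sum_{k<M}\max_i(b_{i,k+1}-b_{ik})\le\ell$. Add the end points $b_{i0}=\min I$ and $b_{i,M+1}=\max I$. The *steepness* of $\mathbf b$ at level $k$ is

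$$
\omega_k(\mathbf b)=\max_{0\le l\le M+1,\ l\ne k}\ \max_i\frac{|b_{il}-b_{ik}|}{|l-k|}>0 .
$$

Put $J=1+\lceil\log_2M\rceil$, $\mathcal L=\{1,2,4,\dots,2^{J-1}\}$ and $T=\lceil\log_2N\rceil$.

> **Algorithm 1: Sorted FASTEC**
>
> Start from $\mathbf L^0=0$. For $t=1,\dots,T$:
>
> 1. *Project.* For each response $j$ and each $\ell\in\mathcal L$, let $\mathbf b^{j,\ell}$ minimize $\sum_i\|\mathbb F[b_i]-\mathbb F[L^{t-1}_{ij}]\|_I^2$ over $\mathcal B(\ell)$.
> 2. *Sort.* For each $j$, list the levels as $k_j(1),\dots,k_j(M)$ in decreasing order of the score $\max_{\ell\in\mathcal L}\omega_k(\mathbf b^{j,\ell})/\ell$.
> 3. *Fit.* For $s=1,\dots,M$, compute $\widehat{\mathbf A}=\widehat{\mathbf A}(k_1(s),\dots,k_m(s))$ and set $L^t_{ij,k_j(s)}=\widehat A_{ij}$.
>
> Output $\widehat{\mathbf L}=\mathbf L^T$ and $\widehat H_{ij}=\mathbb F[\widehat L_{ij}]$.

**LEMMA 3.1.** Each problem in Step 1 is a linear program of size polynomial in $N$.

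**LEMMA 3.2.** For all $j$, $s$ and $\ell\in\mathcal L$, Step 2 gives $\omega_{k_j(s)}(\mathbf b^{j,\ell})\le6J\ell/s$.

**REMARK 3.1.** The algorithm solves $TJm$ linear programs and $TM$ convex programs (2.1). All our upper bounds hold if (2.1) is solved up to an additive error of one. The Lipschitz constant of its objective and the diameter of the polytope $\mathcal K$ are polynomial in $N$. The projected subgradient method therefore reaches this accuracy in polynomially many steps.

## 4. Oracle inequalities

Only one assumption is made on the data.

**Assumption 4.1** (Sampling setting). Given $\mathbf X$, the $Y_{ij}$ are independent.

The first lemma is deterministic and concerns one pair $(i,j)$, whose indices we omit. Part (iii) supplies the curvature that is usually derived from a density. It is expressed through the steepness of an arbitrary monotone vector $b$, at a cost given by the error of $b$.

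**LEMMA 4.1.** Let $a\in I^M$ and $E(a)=h\sum_ke_k(a_k)$.

(i) $\|\mathbb F[a]-H\|_I^2\le2E(a)+h^2/4$. If $\alpha_0=0$ and $a$ is nondecreasing, then also $2E(a)\le\|\mathbb F[a]-H\|_I^2$.

(ii) $h\sum_k|a_k-\bar Q_k|\le\{4E(a)+h^2\}^{1/2}$.

(iii) Let $\min I=b_0\le b_1\le\dots\le b_{M+1}=\max I$ and $b=(b_1,\dots,b_M)$. Let $\omega_1,\dots,\omega_M>0$ satisfy $|b_l-b_k|\le\omega_k|l-k|$ for $0\le l\le M+1$. Then

$$
h^2\sum_{k=1}^M\frac{(a_k-b_k)^2}{\omega_k}\le14\big\{E(a)+\|\mathbb F[b]-H\|_I^2+h^2\big\}.
$$

The second lemma controls (2.1) simultaneously for all $M^m$ assignments of levels. This allows the sorting to depend on the data.

**LEMMA 4.2.** Under Assumption 4.1, let $\mathbf G$ be a nonrandom stack with $\mathbf G_k\in\mathcal K$ and $\mathbf G_k\le\mathbf Q(\alpha)$ for all $k$. Write $\mathbf G^{\mathbf k}=(G_{ijk_j})_{i,j}$. Let $R\ge1$ and $D=R(p+m)\log N$. With probability at least $1-N^{-2}$, for every $\mathbf k$ such that $\operatorname{rank}(\mathbf G^{\mathbf k})\le R$,

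$$
\sum_{i,j}\big\{e_{ijk_j}(\widehat A_{ij}(\mathbf k))-e_{ijk_j}(G_{ijk_j})\big\}\le C\sqrt{\alpha D}\,\|\widehat{\mathbf A}(\mathbf k)-\mathbf G^{\mathbf k}\|_{\rm F}+CD. \tag{4.1}
$$

The main result follows.

**THEOREM 4.1.** Under Assumption 4.1, let $\mathbf G$ be any nonrandom $(R,\ell)$-factorisable stack with $\mathbf G_M\le\mathbf Q(\alpha)$. The last condition is void for $\alpha=1$. With probability at least $1-N^{-2}$,

$$
\mathcal E(\widehat{\mathbf L})^{1/2}\le\mathcal E(\mathbf G)^{1/2}+C\psi,\qquad 
\psi^2=\frac{\alpha R\ell(p+m)\log^3N}{nm}. \tag{4.2}
$$

*Proof of Theorem 4.1.* The sum in Definition 2.1(c) is always less than $M$. After changing $C$, we may therefore assume $\ell\in\mathcal L$. By Definition 2.1(b), every $\mathbf G^{\mathbf k}$ has rank at most $R$. We work on the event of Lemma 4.2 and write

$$
z_t=\mathcal E(\mathbf L^t)^{1/2},\qquad g=\mathcal E(\mathbf G)^{1/2}.
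$$

Fix a round $t$. Let $b_{ij}$ be row $i$ of $\mathbf b^{j,\ell}$, let $\omega_{jk}=\omega_k(\mathbf b^{j,\ell})$, and let $\boldsymbol\Delta=\mathbf L^t-\mathbf G$. Write $\mathbb F[\mathbf L]$ for the array $(\mathbb F[L_{ij}])$.

For each $j$ the matrix $(G_{ijk})_{i,k}$ belongs to $\mathcal B(\ell)$. Step 1 thus gives

$$
\mathrm d(\mathbb F[\mathbf b],\mathbb F[\mathbf L^{t-1}])\le\mathrm d(\mathbb F[\mathbf G],\mathbb F[\mathbf L^{t-1}]).
$$

By the triangle inequality and Lemma 4.1(i),

$$
\mathrm d(\mathbb F[\mathbf b],H)\le2\,\mathrm d(\mathbb F[\mathbf L^{t-1}],H)+\mathrm d(\mathbb F[\mathbf G],H)\le C(z_{t-1}+g+h).
$$

Apply Lemma 4.1(iii) with $b=b_{ij}$, once to $a=L^t_{ij}$ and once to $a=G_{ij}$. Averaging over $(i,j)$ yields

$$
V^2\stackrel{\rm def}{=}\frac{h^2}N\sum_{i,j,k}\frac{\Delta_{ijk}^2}{\omega_{jk}}\le C(z_t+z_{t-1}+g+h)^2. \tag{4.3}
$$

Let $\boldsymbol\Delta^{(s)}=(\Delta_{ij,k_j(s)})_{i,j}$. By Lemma 3.2,

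$$
\|\boldsymbol\Delta^{(s)}\|_{\rm F}^2\le\frac{6J\ell}s\sum_{i,j}\frac{\Delta^2_{ij,k_j(s)}}{\omega_{j,k_j(s)}} .
$$

Each $k_j(\cdot)$ is a permutation, so the Cauchy–Schwarz inequality gives

$$
\frac hN\sum_{s=1}^M\|\boldsymbol\Delta^{(s)}\|_{\rm F}\le\Big(\frac1N\sum_{s=1}^M\frac{6J\ell}s\Big)^{1/2}V\le C\Big(\frac{\ell\log^2N}N\Big)^{1/2}V. \tag{4.4}
$$

Now sum (4.1) over the $M$ assignments of Step 3 and multiply by $h/N$. Use (4.3) and (4.4), together with $hM\le\alpha$ and $h\le\alpha/\sqrt N\le\psi$. For $\beta=C\psi$ with a suitable $C$, we obtain

$$
z_t^2\le g^2+\beta(z_t+z_{t-1}+g)+\beta^2 .
$$

Put $v_t=(z_t-g)_+$. Since $z_{t-1}\le g+v_{t-1}$,

$$
(z_t-\beta/2)^2\le(g+\beta)^2+\beta v_{t-1}+\beta^2/4 .
$$

Hence $v_t\le2\beta+\sqrt{\beta v_{t-1}}\le\frac52\beta+\frac12v_{t-1}$. Finally $v_0\le\alpha$, because $e_{ijk}\le\alpha$ on $I$. It follows that $v_T\le5\beta+\alpha/N\le C\psi$. $\square$

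In terms of distribution functions, the theorem reads as follows.

**COROLLARY 4.1.** Under Assumption 4.1, each of the following holds with probability at least $1-N^{-2}$.

(i) For the window $(0,1]$ and arbitrary $F_{ij}$, the estimator $\widehat F=\widehat H$ satisfies

$$
\mathrm d(\widehat F,F)\le\inf_{R,\ell\ge1}\ \inf_{F^\circ\in\mathcal F(R,\ell)}\Big\{\mathrm d(F^\circ,F)+C\sqrt{\frac{R\ell(p+m)\log^3N}{nm}}\Big\}. \tag{4.5}
$$

(ii) For any window, if $(\mathbf Q(\tau_k))_k$ is an $(R,\ell)$-factorisable stack, then

$$
\frac{\mathrm d^2(\widehat H,H)}{\alpha^2}\le C\,\frac{R\ell(p+m)\log^3N}{\alpha\,nm}. \tag{4.6}
$$

*Proof of Corollary 4.1.* For (ii), take $\mathbf G_k=\mathbf Q(\tau_k)$, so that $\mathcal E(\mathbf G)=0$, and use Lemma 4.1(i).

For (i), the infimum is nonrandom. Choose $(R,\ell,F^\circ)$ attaining it up to $h$, and let $\mathbf G_k$ be the quantile matrix of $F^\circ$ at $\tau_k$. Then $|\mathbb F[G_{ij}]-F^\circ_{ij}|\le h/2$. Lemma 4.1(i) gives

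$$
\{2\mathcal E(\mathbf G)\}^{1/2}\le\mathrm d(F^\circ,F)+h/2,\qquad \mathrm d(\widehat F,F)\le\{2\mathcal E(\widehat{\mathbf L})\}^{1/2}+h/2 .
$$

Combine these with (4.2) and $h\le\psi$. $\square$

The factor $\alpha$ in (4.2) makes the errors of successive tail windows summable. This removes the bounded range.

**COROLLARY 4.2.** Under Assumption 4.1, suppose that the columns of all $\mathbf Q(\tau)$, $0<\tau<1$, lie in one subspace of $\mathcal S$ of dimension at most $R$. Suppose also that $|Q_{ij}(\tau)|\le\{\tau\wedge(1-\tau)\}^{-\xi}$ for a known $\xi\in[0,1)$. Then a polynomial-time estimator, which does not use $R$, satisfies with probability at least $1-2/N$

$$
\frac1N\sum_{i,j}\int_{\mathbb R}(\widehat F_{ij}-F_{ij})^2\,dy\le\frac{C}{(1-\xi)^2}\,\frac{R^2(p+m)\log^3N}{nm}.
$$

*Proof of Corollary 4.2.* We have $F=F\wedge\frac12+\frac12-(1-F)\wedge\frac12$. It suffices to estimate $F\wedge\frac12$, since the last term is treated by applying the same procedure to $-\mathbf Y$. The quantiles of $-\mathbf Y$ are negatives of one-sided limits of those of $\mathbf Y$, so they satisfy the same hypotheses.

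Let $S=\lceil\log_2N\rceil$. For $\alpha=2^{-s}$, $s=1,\dots,S$, put $B=2(\alpha/2)^{-\xi}$. Run Algorithm 1 on $\mathbf Y/B$, with window $(\alpha/2,\alpha]$ and $I=[-\frac12,\frac12]$, and scale back. Outside $BI$ the estimate equals its target. By (4.6) and Lemma 2.1, its squared error is at most

$$
C\alpha^{1-\xi}R^2(p+m)\log^3N/N .
$$

The targets of these windows sum to $F\wedge\frac12-F\wedge\alpha_*$, where $\alpha_*=2^{-S-1}$.

Estimate $F\wedge\alpha_*$ by $\alpha_*\mathbf 1(y\ge0)$. The error is at most $\alpha_*$ everywhere. By the envelope, it vanishes for $y\ge1/\alpha_*$ and is at most $1/|y|$ for $y\le-1/\alpha_*$. Its squared $L^2$ norm is therefore at most $3\alpha_*\le3/N$.

Add the estimates and use the triangle inequality with $\sum_s2^{-s(1-\xi)/2}\le C/(1-\xi)$. The total failure probability is at most $2S/N^2\le2/N$. $\square$

**REMARK 4.1.**

1. In (4.6) the parameter count is compared with $\alpha nm$, the expected number of tail events in the whole panel. The number $\alpha n$ per response may be much smaller than $p$. Nothing is assumed outside the window, and no moments are needed.
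2. The bounds concern distributions. They do not assert recovery of the factors, which may be arbitrarily weak, and the output need not have exact low rank.
3. One may always take $\ell\le R$. We do not know whether a polynomial-time method can remove the factor $\ell$ for all designs.

## 5. Lower bounds

In this section $I=[0,1]$. Section 5.1 treats arbitrary estimators and Section 5.2 the level-by-level fit.

### 5.1. Shared and level-dependent factors

Call the design *grouped* if $\mathcal S$ is spanned by the indicators of a partition of $\{1,\dots,n\}$ into $p$ groups, with sizes between $n/(2p)$ and $2n/p$. This includes $\mathbf X=\mathbf I_n$.

Let $\mathcal D(r)$ be the class of arrays of distributions on $I$ for which each $\mathbf Q(\tau)$, $0<\tau<1$, has columns in $\mathcal S$ and rank at most $r$. In $\mathcal D(r)$ the factor space may change freely with $\tau$.

**THEOREM 5.1.** Let Assumption 4.1 hold, let $2\le R,r\le p\wedge m$ be integers, and put $\delta=r(p+m)/N$.

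(i) For a grouped design and $\alpha_0\le\alpha/2$,

$$
\inf_{\widetilde H}\sup_{\mathcal F(R,2)}\frac{\mathrm E\,\mathrm d^2(\widetilde H,H)}{\alpha^2}\ge c\min\Big\{1,\frac{R(p+m)}{\alpha\,nm}\Big\}.
$$

(ii) For a grouped design,

$$
\inf_{\widetilde F}\sup_{\mathcal D(r)}\mathrm E\,\mathrm d^2(\widetilde F,F)\ge c\min\{\delta^{2/3},\,p/n\}.
$$

(iii) For every design and the window $(0,1]$,

$$
\sup_{\mathcal D(r)}\mathrm E\,\mathrm d^2(\mathbb F[\mathbf L^{\rm lev}],F)\le C(\delta\log N)^{2/3}.
$$

Part (i) shows that (4.5) and (4.6) are optimal up to logarithms when $\ell$ is bounded, in particular for a bounded number of factors. For $p=m=n$, parts (ii) and (iii) give the rate $(r/n)^{2/3}$ up to a logarithm.

*Proof of Theorem 5.1.* We use variables $Y_{ij}\in\{0,1\}$ with $\mathrm P(Y_{ij}=0)=\pi_{ij}$. Then $F_{ij}=\pi_{ij}$ on $[0,1)$ and $Q_{ij}(\tau)=\mathbf 1(\tau>\pi_{ij})$.

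Consider the $p\times m$ table of design groups and responses. For integers $K,r_0$ with $Kr_0\le p\wedge m$, divide its shorter side into $Kr_0$ bands of nearly equal size. Assign $r_0$ bands to each phase $g=1,\dots,K$. Attach a bit $\theta$ to each pair formed by a band and an index on the longer side. Up to a factor $4$, each bit governs $N/\{Kr_0(p\vee m)\}$ observations. For those observations set

$$
\pi_{ij}=\frac\alpha2+\frac{\alpha(g-1)}{4K}+\epsilon\theta,\qquad 0<\epsilon\le\frac\alpha{4K}.
$$

At any level, the bands of earlier phases form a single block of ones in $\mathbf Q(\tau)$, and those of later phases vanish. Each band of the current phase has rank at most one. Hence the array belongs to $\mathcal D(r_0+1)$.

For $K=1$, the quantile matrix passes from $\mathbf 0$ through one matrix of rank at most $r_0$ to $\mathbf 1\mathbf 1^\top$. In that case the array belongs to $\mathcal F(r_0+1,2)$.

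Since $\pi_{ij}\in[\alpha/2,3\alpha/4]$, flipping a bit costs a Kullback–Leibler divergence of at most $8\epsilon^2/\alpha$ per observation. Take

$$
\epsilon^2=c\min\Big\{\frac{\alpha^2}{K^2},\ \frac{\alpha Kr_0(p+m)}N\Big\},
$$

with $c$ so small that neighbouring arrays have divergence at most one. By Assouad's lemma (Tsybakov; 2009, Theorem 2.12), every decoder then misses a fixed fraction of the bits in expectation, for some array.

Decode each bit from $\widetilde H$ by minimum distance. A wrong bit costs at least $\epsilon^2/4$ per observation that it governs. Thus the minimax risk is at least $c\epsilon^2$.

For (i), take $K=1$ and $r_0=R-1$. For (ii), take the full window, $r_0=r-1$ and

$$
K=1\vee\big\lfloor\min\{\delta^{-1/3},(p\wedge m)/r_0\}\big\rfloor .
$$

As $\delta\le2$, we have $K^3\delta\le2$. Therefore $\epsilon^2\ge cK\delta\ge c\min\{\delta^{2/3},p/n\}$.

For (iii), put $\vartheta=\delta\log N$. We may assume $\vartheta\le1$. Apply Lemma 4.2 with $\mathbf G_k=\mathbf Q(\tau_k)$, $R=r$ and the constant assignments. Write $\boldsymbol\Delta=\mathbf L^{\rm lev}-\mathbf G$ and $\mathcal E=\mathcal E(\mathbf L^{\rm lev})$. By the Cauchy–Schwarz inequality, $|\Delta_{ijk}|\le1$ and Lemma 4.1(ii),

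$$
\mathcal E\le C\vartheta^{1/2}\Big(\frac hN\sum_{i,j,k}|\Delta_{ijk}|\Big)^{1/2}+C\vartheta\le C\vartheta^{1/2}(\mathcal E+h^2)^{1/4}+C\vartheta .
$$

Since $h^2\le\vartheta$, this gives $\mathcal E\le C\vartheta^{2/3}$. Conclude by Lemma 4.1(i), using $\mathrm d\le1$ on the exceptional event. $\square$

### 5.2. Fitting level by level

Let $\mathbf X=\mathbf I_n$ and $m=n$, and use the full window. In (1.1) take $K=\lceil n^{1/3}\rceil$, groups of sizes between $n/(2K)$ and $2n/K$, and a vector $\mathbf u$ with $\lfloor n/2\rfloor$ ones. This array belongs to $\mathcal F(2,2)$. Theorem 4.1 therefore gives $\mathcal E(\widehat{\mathbf L})\le Cn^{-1}\log^3n$ with high probability.

**THEOREM 5.2.** In this model there is an absolute constant $C_0$ with the following property. For large $n$, with probability at least $1-2e^{-n}$, every exact level-by-level fit with penalties $\lambda\ge C_0\sqrt n$ satisfies

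$$
\mathcal E(\mathbf L^{\rm lev})\ge cn^{-2/3}.
$$

*Proof of Theorem 5.2.* Let $\pi_{ij}$ be the probability in (1.1), and put $\epsilon=1/(4K)$, $s=n/\sqrt K$ and $\Xi_{ij}=1-Y_{ij}-\pi_{ij}$. The entries of $\boldsymbol\Xi$ are independent, centered and bounded. Hence $\|\boldsymbol\Xi\|\le C_1\sqrt n$ with probability at least $1-2e^{-n}$ (Vershynin; 2018, Theorem 4.4.5). We work on this event and set $C_0=\max(4C_1,8)$.

A fixed positive fraction of the grid levels $\tau$ satisfy

$$
|\tau-\tfrac12-(g-\tfrac12)\epsilon|\le\epsilon/4\quad\text{for some }g\in[K/2+1,K].
$$

Fix such a level. Let $\mathbf A$ be the fit and $\boldsymbol\Delta=\mathbf A-\mathbf Q(\tau)$. Since $|\pi_{ij}-\tau|\ge\epsilon/4$ for all $(i,j)$, the excess risk at this level is at least $\epsilon\|\boldsymbol\Delta\|_1/4$. It is therefore enough to prove $\|\boldsymbol\Delta\|_1\ge10^{-3}s^2$.

Suppose the contrary, so that $\|\boldsymbol\Delta\|_{\rm F}\le0.032s$. The columns of $\mathbf Q(\tau)$ equal $\mathbf 1$ before group $g$, $\mathbf u$ in group $g$, and $\mathbf 0$ after it. Let $\mathbf a$ be the vector of column means of $\mathbf A$, and put

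$$
\bar{\mathbf A}=\mathbf 1\mathbf a^\top\in\mathcal K,\qquad \mathbf W=\mathbf A-\bar{\mathbf A},\qquad \mathbf v=\mathbf a/\|\mathbf a\|_2 .
$$

Let $\mathbf 1_g$ be the indicator of group $g$ and $\bar u$ the mean of $\mathbf u$. Then

$$
\mathbf W=(\mathbf u-\bar u\mathbf 1)\mathbf 1_g^\top+\mathbf W',\qquad\|\mathbf W'\|_{\rm F}\le0.032s,\qquad\|\mathbf W'\|_1\le0.002s^2 .
$$

The first term has Frobenius norm at least $s/\sqrt{10}$. Hence $\|\mathbf W\|_{\rm F}\ge0.28s$, and also $\|\mathbf W\|_1\le3s^2$.

At least $n/4$ columns of $\mathbf Q(\tau)$ equal $\mathbf 1$, so $\|\mathbf a\|_2\ge\sqrt n/3$. Together with $\mathbf a\in[0,1]^n$, this gives for large $n$

$$
\|\mathbf W\mathbf v\|_2\le3s/\sqrt K+0.032s\le0.05s .
$$

Consequently $\nu=\|\mathbf W(\mathbf I-\mathbf v\mathbf v^\top)\|_*$ satisfies $\nu\ge s/5$ and $\|\mathbf W\|_*\le2\nu$.

Split $\mathbf A$ into blocks along $\mathbf 1$ and its orthogonal complement on the left, and along $\mathbf v$ and its orthogonal complement on the right. The nuclear norm dominates the sum of the nuclear norms of the diagonal blocks, so $\|\mathbf A\|_*\ge\|\bar{\mathbf A}\|_*+\nu$.

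For $q\in[0,1]$ the loss is linear, $\rho_\tau(Y-q)=\tau Y+q(1-Y-\tau)$. The columns of $\mathbf W$ sum to zero. Comparing the objective at $\mathbf A$ and at $\bar{\mathbf A}$ therefore yields

$$
\lambda\nu\le-\langle\mathbf W,\boldsymbol\Xi\rangle+\epsilon\langle\mathbf W,\mathbf u\mathbf 1^\top\rangle\le2\nu\|\boldsymbol\Xi\|+3\epsilon s^2\le\lambda\nu/2+3\epsilon s^2 .
$$

Thus $\lambda\le30\epsilon s=7.5\,nK^{-3/2}\le7.5\sqrt n$, a contradiction. $\square$

## Supplement: proofs of the lemmas

*Proof of Lemma 2.1.* We use Auerbach's argument. Take a basis matrix of the subspace, with $R'\le R$ columns. Choose rows $i_1,\dots,i_{R'}$ whose determinant is largest in absolute value. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $\|\mathbf v\|_\infty\le\sum_a|v_{i_a}|$ on the subspace. Apply this to the nonnegative increments of column $j$ and sum over $k$. Each of the $R'$ sums telescopes to at most one.

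For the second claim, let $\mathbf x_0$ be the center of symmetry. An increment $S_k(\mathbf x)=\mathbf x^\top(\boldsymbol\Gamma_{k+1}-\boldsymbol\Gamma_k)_{*j}$ is linear and nonnegative on the set, so

$$
S_k(\mathbf x)\le S_k(\mathbf x)+S_k(2\mathbf x_0-\mathbf x)=2S_k(\mathbf x_0).
$$

The values at $\mathbf x_0$ are averages of values in $I$. Therefore $\sum_kS_k(\mathbf x_0)\le1$. $\square$

We shall use the identity

$$
2h\sum_{k\le v}(t_k-f)=(vh-f)^2-f^2,\qquad f\in\mathbb R,\quad v=0,\dots,M. \tag{S.1}
$$

*Proof of Lemma 3.1.* For nondecreasing $b$, (S.1) gives

$$
\|\mathbb F[b]-\mathbb F[a]\|_I^2=\|\mathbb F[a]\|_I^2+2h\sum_k\int_{b_k}^{\max I}\{t_k-\mathbb F[a](y)\}\,dy .
$$

Since $\mathbb F[a]$ is a nondecreasing step function, each integral is convex and piecewise linear in $b_k$, with at most $M+1$ pieces. The constraints of $\mathcal B(\ell)$ become linear after adding one variable for each maximum. $\square$

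*Proof of Lemma 3.2.* Let $\mathbf b\in\mathcal B(\ell)$ and $\sigma_k=\max_i(b_{i,k+1}-b_{ik})$ for $0\le k\le M$. Then $\sum_k\sigma_k\le\ell+2\le3\ell$.

Fix $x>0$, and consider the $k$ for which $\omega_k(\mathbf b)\ge x$ is witnessed by some $l>k$. Take the smallest such $k$ and its witness $l$. Then

$$
l-k\le(\sigma_k+\dots+\sigma_{l-1})/x .
$$

Discard the indices in $[k,l)$ and repeat. The intervals obtained are disjoint, so there are at most $3\ell/x$ such $k$. The same count applies to witnesses $l<k$.

Hence at most $6/x$ levels have $\omega_k(\mathbf b)/\ell\ge x$. Taking the union over $\ell\in\mathcal L$, at most $6J/x$ levels have score at least $x$. The $s$th largest score is therefore at most $6J/s$. $\square$

*Proof of Lemma 4.1.* For $y\in I$ put

$$
f=F(y)\wedge\alpha-\alpha_0,\qquad A=\{k:a_k\le y\},\qquad A_0=\{k:t_k\le f\}.
$$

Then $H(y)=f_+$, and $k\in A_0$ if and only if $Q(\tau_k)\le y$. By the definition of $e_k$,

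$$
E(a)=\int_Ih\sum_{k\in A\triangle A_0}|t_k-f|\,dy=\int_Ih\Big\{\sum_{k\in A}(t_k-f)-\sum_{k\in A_0}(t_k-f)\Big\}dy. \tag{S.2}
$$

(i) Replacing $A$ by $\{1,\dots,|A|\}$ can only decrease the last integrand, and it changes nothing if $a$ is nondecreasing. By (S.1),

$$
2E(a)\ge\int_I\big\{(\mathbb F[a]-f)^2-(h|A_0|-f)^2\big\}dy,
$$

with equality for nondecreasing $a$. Where $f\ge0$, we have $f=H$ and $|h|A_0|-f|\le h/2$. Where $f<0$, the set $A_0$ is empty and the integrand is at least $\mathbb F[a]^2=(\mathbb F[a]-H)^2$. This proves the first claim. The second follows because $f=H$ when $\alpha_0=0$.

(ii) Let $\eta(y)=h\sum_{k\in A\triangle A_0}|t_k-H(y)|$. Since $|t_k-f_+|\le|t_k-f|$, (S.2) gives $\int_I\eta\le E(a)$.

The distances of $s$ distinct grid points from any real number sum to at least $h\lfloor s^2/4\rfloor$. This is seen by pairing the points from the outside inwards. Therefore

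$$
h|A\triangle A_0|\le(4\eta+h^2)^{1/2}. \tag{S.3}
$$

Now $\sum_k|a_k-\bar Q_k|=\int_I|A\triangle A_0|\,dy$, and Jensen's inequality gives (ii).

(iii) Let $B=\{k\le M:k\ge1,\ b_k\le y\}=\{1,\dots,v\}$, so that $b_v\le y\le b_{v+1}$ and $\mathbb F[b](y)=vh$. The hypothesis on $\omega_k$ implies

$$
|y-b_k|\le\omega_k\big(|k-v-\tfrac12|+\tfrac12\big)\le2\omega_k|t_k-vh|/h .
$$

Moreover $(a_k-b_k)^2=2\int_I|y-b_k|\,\mathbf 1(k\in A\triangle B)\,dy$. Hence

$$
h^2\sum_k\frac{(a_k-b_k)^2}{\omega_k}\le4\int_Ih\sum_{k\in A\triangle B}|t_k-vh|\,dy. \tag{S.4}
$$

Put $z=|vh-H(y)|$ and use $A\triangle B\subset(A\triangle A_0)\cup(A_0\triangle B)$. By (S.3), the first set contributes to the integrand at most

$$
\eta+z(4\eta+h^2)^{1/2}\le3\eta+(z^2+h^2)/2 .
$$

For $k$ in the second set, $t_k$ lies between $vh$ and $H(y)$. If this set is nonempty, then $z\ge h/2$, and it contributes at most $z(z+h)\le3z^2$. Inserting both bounds into (S.4) proves (iii). $\square$

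*Proof of Lemma 4.2.* We use three published inequalities.

- *Symmetrization and contraction* (Ledoux and Talagrand; 1991, Chapters 4 and 6). The expected supremum of a centered sum of independent terms is at most twice that of the corresponding Rademacher sum. For 1-Lipschitz maps $\varphi_x$ and independent signs $\varepsilon_x$, one has $\mathrm E\sup_w\sum_x\varepsilon_x\varphi_x(w_x)\le\mathrm E\sup_w\sum_x\varepsilon_xw_x$.
- *Concentration* (Klein and Rio; 2005, Theorem 1.1). Let $Z$ be a supremum, over a separable class, of sums of independent centered terms bounded by one. If each sum has variance at most $\sigma^2$, then $Z\le2\mathrm EZ+\sigma\sqrt{2u}+4u$ with probability at least $1-e^{-u}$.
- *Matrix Bernstein* (Tropp; 2015, Theorem 6.1.1). Let $\mathbf S$ be a sum of independent centered $p\times m$ matrices of norm at most $L$. Put $v=\|\mathrm E\mathbf S\mathbf S^\top\|\vee\|\mathrm E\mathbf S^\top\mathbf S\|$ and $\Lambda=\log(p+m)$. Then $\mathrm E\|\mathbf S\|\le\sqrt{2v\Lambda}+L\Lambda/3$.

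Fix $\mathbf k$. Abbreviate $G_{ij}=G_{ijk_j}$, $e_{ij}=e_{ijk_j}$ and $\boldsymbol\Delta=\mathbf A-\mathbf G^{\mathbf k}$ for $\mathbf A\in\mathcal K$.

*Step 1: basic inequality.* Write $Y_{ij}=Q_{ij}(U_{ij})$ with independent uniform $U_{ij}$. Put $B_{ij}=\mathbf 1(U_{ij}\le\alpha)$ and

$$
\phi_{ij}(q)=B_{ij}\{(q-Y_{ij})_+-(G_{ij}-Y_{ij})_+\}.
$$

If $B_{ij}=0$, then $Y_{ij}\ge Q_{ij}(\alpha)\ge G_{ij}$. Consequently, with $\tau=\tau_{k_j}$,

$$
\rho_\tau(Y_{ij}-q)-\rho_\tau(Y_{ij}-G_{ij})\ge\phi_{ij}(q)-\tau(q-G_{ij}).
$$

Since $\mathrm P(Y_{ij}\le y,\,B_{ij}=1)=F_{ij}(y)\wedge\alpha$, the right side has expectation $e_{ij}(q)-e_{ij}(G_{ij})$.

Suppose $\operatorname{rank}(\mathbf G^{\mathbf k})\le R$. Let $\boldsymbol\Delta^\perp$ be the projection of $\boldsymbol\Delta$ onto the matrices whose row and column spaces are orthogonal to those of $\mathbf G^{\mathbf k}$. The nuclear norm is additive on $\mathbf G^{\mathbf k}$ and $\boldsymbol\Delta^\perp$, and $\boldsymbol\Delta-\boldsymbol\Delta^\perp$ has rank at most $2R$. Hence

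$$
\|\mathbf G^{\mathbf k}\|_*-\|\mathbf A\|_*\le2\sqrt{2R}\,\|\boldsymbol\Delta\|_{\rm F}-\|\boldsymbol\Delta\|_* .
$$

Put $Z(\mathbf A)=\sum_{i,j}\{\mathrm E\phi_{ij}(A_{ij})-\phi_{ij}(A_{ij})\}$. If $\mathbf A$ solves (2.1) up to an error of one, then

$$
\sum_{i,j}\{e_{ij}(A_{ij})-e_{ij}(G_{ij})\}\le Z(\mathbf A)-\lambda\|\boldsymbol\Delta\|_*+2\lambda\sqrt{2R}\,\|\boldsymbol\Delta\|_{\rm F}+1. \tag{S.5}
$$

*Step 2: expectation.* Let $Z_{a,b}$ be the supremum of $Z(\mathbf A)$ over $\mathbf A\in\mathcal K$ with $\|\boldsymbol\Delta\|_*\le a$ and $\|\boldsymbol\Delta\|_{\rm F}\le b$. By symmetrization and contraction,

$$
\mathrm EZ_{a,b}\le2\,\mathrm E\sup\sum_{i,j}\varepsilon_{ij}B_{ij}\Delta_{ij}.
$$

Let $\mathbf v_i\in\mathbb R^p$ be the rows of an orthonormal basis matrix of $\mathcal S$. Call row $i$ heavy if $\|\mathbf v_i\|_2^2>\alpha(p+m)/\Lambda$. As $\sum_i\|\mathbf v_i\|_2^2=p$, there are at most $p\Lambda/\{\alpha(p+m)\}$ heavy rows. Since $|\Delta_{ij}|\le1$ and $\mathrm EB_{ij}=\alpha$, they contribute at most $p\Lambda$ to the expected supremum.

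The columns of $\boldsymbol\Delta$ lie in $\mathcal S$. The other rows therefore contribute at most $a\,\mathrm E\|\mathbf S\|$, where

$$
\mathbf S=\sum_{i\text{ not heavy}}\ \sum_j\varepsilon_{ij}B_{ij}\mathbf v_i\mathbf e_j^\top
$$

and $\mathbf e_j$ are the coordinate vectors of $\mathbb R^m$. Here $v\le\alpha(p+m)$ and $L^2\le\alpha(p+m)/\Lambda$. Thus $\mathrm E\|\mathbf S\|\le2\sqrt{\alpha(p+m)\Lambda}=\lambda/8$, and

$$
\mathrm EZ_{a,b}\le\lambda a/4+2p\Lambda .
$$

*Step 3: union bound.* The variable $\phi_{ij}(A_{ij})$ lies between $0$ and $B_{ij}\Delta_{ij}$. The terms of $Z(\mathbf A)$ are thus bounded by one, and their variances sum to at most $\alpha b^2$. With probability at least $1-e^{-u}$,

$$
Z_{a,b}\le\lambda a/2+4p\Lambda+b\sqrt{2\alpha u}+4u .
$$

Both norms of $\boldsymbol\Delta$ are at most $N$. Take a union bound over $a,b\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$ and over all $M^m$ assignments. With $u=C(p+m)\log N$, the failure probability is at most $N^{-2}$.

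Given $\mathbf A$, choose the smallest admissible $a$ and $b$, so that $a\le2\|\boldsymbol\Delta\|_*+1$ and $b\le2\|\boldsymbol\Delta\|_{\rm F}+1$. Then, for all $\mathbf k$ and all $\mathbf A\in\mathcal K$,

$$
Z(\mathbf A)\le\lambda\|\boldsymbol\Delta\|_*+C\sqrt{\alpha u}\,\|\boldsymbol\Delta\|_{\rm F}+Cu .
$$

Inserting this into (S.5) proves (4.1). $\square$
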